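# Lower Bounds for Convex Relaxations of Row-Sparse PCA: The Optimal Sparsity Overhead Is 1.2685…

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual bounds for row-sparse principal component analysis start from a convex relaxation of the set $\mathcal F_k$ of $d\times r$ orthonormal frames with at most $k$ non-zero rows. We ask how many additional rows such a relaxation must tolerate. Let $\tau=1.2685\ldots$ be the rate at which the square root of a Marchenko–Pastur variable has mean one. We prove that an explicit semidefinite relaxation lies between $\operatorname{conv}\mathcal F_k$ and $\operatorname{conv}\mathcal F_{\lceil\tau k+1.2\sqrt r\rceil}$ for all $r\le k\le d$, with no rescaling. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no relaxation that admits polynomial-time linear optimization achieves a constant below $\tau$, already when $k=r$. Under this assumption, $\tau$ is therefore the exact worst-case overhead as $k\to\infty$. The relaxation also lies within a scale factor $3$ of $\operatorname{conv}\mathcal F_k$, whereas the previous guarantee was $O(\sqrt{\log r})$. Under the same assumption, no uniform scale factor below $3\pi/8$ is possible.

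## 1. Introduction

Row-sparse principal component analysis looks for $r$ orthonormal directions of large variance that together use at most $k$ of the $d$ variables. For a sample covariance matrix $A$ and $r\le k\le d$, the problem is

$$\max_{V\in\mathcal F_k}\operatorname{Tr}(V^\top AV),\qquad \mathcal F_k:=\{V\in\mathbb R^{d\times r}:V^\top V=I_r,\ \|V\|_0\le k\},\tag{SPCA}$$

where $\|V\|_0$ counts non-zero rows.

Wang & Dey (2020) obtain dual bounds in two steps. They first replace $\mathcal F_k$ by a convex set, which loses a factor of at most $(1+\sqrt r)^2$. They then treat the objective by integer programming. This paper studies how far the first step can be improved.

### 1.1. "How sparse can a convex relaxation be?"

The user of (SPCA) chooses $k$, so it is natural to measure the error of a relaxation in rows.

**Definition 1.1.** A compact convex set $\mathcal R$ is a *$(k,k')$-relaxation* if
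$$\operatorname{conv}\mathcal F_k\subseteq\mathcal R\subseteq\operatorname{conv}\mathcal F_{k'}.$$
Its *overhead* is $k'/k$. A family of such sets is *tractable* if $\max_{V\in\mathcal R}\langle C,V\rangle$ can be computed to additive error $1$ in polynomial time for rational $C$.

**Remark:** For every convex objective, including that of (SPCA), the maximum over $\mathcal R$ is a dual bound for sparsity $k$ that some solution with $k'$ rows reaches or exceeds. Tractability here concerns the feasible region only. We do not claim a polynomial algorithm for (SPCA).

**Our Contributions:** We determine the best overhead that a tractable family can guarantee for all $r\le k\le d$ as $k\to\infty$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It equals $\tau=1.2685\ldots$, and a small semidefinite program attains it. The lower bound applies to every tractable relaxation, whether or not it has a conic description.

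### 1.2. Literature Review

The related work falls into three categories.

The first category relaxes $\mathcal F_k$. The strongest published guarantee we know is due to Dey, Molinaro & Wang (2023), whose relaxations lie in $O(\sqrt{\log r})\cdot\operatorname{conv}\mathcal F_k$. For $r=1$ the hull is the $k$-support ball (Argyriou et al., 2012). Our relaxation consists of standard perspective constraints (Günlük & Linderoth, 2010), so our contribution is its analysis.

The second category is experimental design. Linear optimization over $\mathcal F_k$ means choosing $k$ rows of largest nuclear norm. Sagnol (2013) showed that this function is submodular, which gives a $(1-1/e)$-approximation. Sharp rounding results for other criteria appear in Nikolov et al. (2022) and Lau et al. (2024). Our rounding borrows three ideas:

- It takes the union of a determinantal sample and an independent sample, as Dereziński et al. (2020) do.
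- Its comparison lemma is a second-order analogue of the stochastic domination theorem of Lyons (2003).
- Its entropy estimate is in the spirit of Bethe lower bounds (Straszak & Vishnoi, 2019).

The third category is hardness of covering. We use the set system of Feige (1998), which leads to Poisson thresholds for concave coverage (Barman et al., 2021). Replacing each set by a random orthonormal basis changes the Poisson law into the Marchenko–Pastur law. The constant $8/(3\pi)$ also occurs in the orthogonal Grothendieck problem (Bandeira et al., 2016).

### 1.3. Organization

Section 2.1 states the two theorems. Sections 2.2 and 2.3 give the dual and primal bounds behind Theorem 1, and Section 2.4 gives the hard instances behind Theorem 2. Section 3 records three numerical estimates. The proofs are in the Appendix.

### 1.4. Notations

The rows of $C\in\mathbb R^{d\times r}$ are $c_i^\top$, and $f(S)$ is the nuclear norm of the submatrix with rows in $S$. We write $h_{\mathcal R}(C)=\max_{V\in\mathcal R}\langle C,V\rangle$. By the singular value decomposition,
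$$h_k(C):=h_{\mathcal F_k}(C)=\max_{|S|\le k}f(S).$$
For $k\ge d$ the sparsity constraint is void. Scalar functions act on symmetric matrices through their eigenvalues. For $0\preceq K\preceq I$, a random set $J\sim\mathrm{DPP}(K)$ satisfies $\Pr[S\subseteq J]=\det K_{S,S}$ for all $S$.

Let $\mathrm{MP}_\kappa$ be the limiting spectral law of $\frac1r\sum_{i\le\kappa r}g_ig_i^\top$ for independent standard Gaussian $g_i\in\mathbb R^r$. Put $\psi(\kappa)=\int\sqrt x\,d\mathrm{MP}_\kappa(x)$. The standard moment formula gives

$$\psi(\kappa)=\begin{cases}\kappa H(\kappa),&\kappa\le1,\\ \sqrt\kappa\,H(1/\kappa),&\kappa\ge1,\end{cases}\qquad H(u)={}_2F_1(-\tfrac12,\tfrac12;2;u)=1-\sum_{n\ge1}a_nu^n,\tag{1}$$

where $a_1=\frac18$ and $a_{n+1}=\frac{n^2-1/4}{(n+1)(n+2)}a_n$. Gauss's summation formula gives $H(1)=\frac8{3\pi}$ and $H'(1)=-\frac14H(1)$. Hence $\psi$ is increasing, concave and continuously differentiable on $(0,\infty)$. **We define $\tau$ by $\psi(\tau)=1$.**

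## 2. Main Theoretical Results

### 2.1. An Optimal Convex Relaxation

Consider the set
$$\mathcal P_k:=\left\{V:\ \exists\,\zeta\in[0,1]^d,\quad \sum_i\zeta_i\le k,\quad VV^\top\preceq\operatorname{Diag}(\zeta),\quad \|[V]_i\|_2\le\zeta_i\ \ \forall i\right\},$$
where $[V]_i$ is the $i$-th row. By a Schur complement it is described by one semidefinite constraint of order $d+r$, together with $d$ second-order cone constraints and linear constraints. It is therefore tractable.

**Theorem 1.** Let $1\le r\le k\le d$ and $k'=\lceil\tau k+1.2\sqrt r\rceil$. Then
$$\operatorname{conv}\mathcal F_k\subseteq\mathcal P_k\subseteq\operatorname{conv}\mathcal F_{k'}.$$

**Corollary 2.1.** $\mathcal P_k\subseteq\frac{k'}k\operatorname{conv}\mathcal F_k$. The factor $k'/k$ is at most $3$ and equals $\tau+O(k^{-1/2})$.

**Theorem 2.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and fix $\varepsilon>0$.

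1. Let $k=k(r)\ge r$ be polynomially bounded and computable in time polynomial in $r$. No tractable family consists of $(k,k')$-relaxations with $k'\le k+(\tau-1-\varepsilon)r$ for all large $r$ and all $d\ge k$.
2. No tractable family satisfies $\operatorname{conv}\mathcal F_r\subseteq\mathcal R\subseteq(\frac{3\pi}8-\varepsilon)\operatorname{conv}\mathcal F_r$ for all large $r$ and all $d\ge r$.

For $k=r$, part 1 excludes overhead $\tau-\varepsilon$. This matches Theorem 1.

### 2.2. Upper (Dual) Bounds

We use the following constants and functions throughout:
$$\mu=-\frac{2H'(1/\tau)}{\tau H(1/\tau)},\qquad t_*=\frac\tau{1+\mu},\qquad\beta=\mu t_*,\qquad\alpha=0.37,$$
$$\kappa(t)=\tau\Big(\alpha+(1-\alpha)\frac t{t_*}\Big),\qquad G(\kappa)=\log\frac{\psi(\kappa)^2}\kappa\le0.$$
Thus $t_*+\beta=\tau$ and $\kappa(t_*)=\tau$. Also $2t_*\psi'(\tau)=1$ by (1).

Given $C$ and an $r\times r$ matrix $T\succeq\beta I$, put
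$$L=T-\beta I,\qquad v_i=\tfrac12T^{-1}c_i,\qquad A_i=v_i^\top Tv_i,\qquad\omega_i=v_i^\top Lv_i+2\beta\|v_i\|.$$

**Proposition 2.1.** $h_{\mathcal P_k}(C)\le\mathrm{ub}:=\operatorname{Tr}L+\tau k+\sum_i(\omega_i-\tau)_+$.

### 2.3. Lower (Primal) Bounds

Call $(z,w,T)$ *admissible* if $z\in[0,1]^d$ and $w\in\mathbb R^d_+$ have the same support, and

$$T=\max\Big\{\beta,\ \tfrac12\Big(\sum_iw_ic_ic_i^\top\Big)^{1/2}\Big\},\qquad z_i=w_i\,v_i^\top\kappa(T)v_i\ \text{ whenever }z_i<1.\tag{2}$$

The first condition implies

$$\sum_iw_iv_iv_i^\top\preceq I,\qquad\sum_iw_iv_i^\top Lv_i=\operatorname{Tr}L.\tag{3}$$

Row $i$ is *forced* if $z_i=1$ and *fractional* if $0<z_i<1$.

**Rounding Rule:** Let $\bar K_{il}=\sqrt{w_iw_l}\,v_i^\top\min\{1,\kappa(T)\}v_l$. By (2) and (3), $0\preceq\bar K\preceq I$, and $\bar K_{ii}\le z_i$ for all $i$.

1. Draw $\bar J\sim\mathrm{DPP}(\bar K)$.
2. Independently put each row $i$ in a set $B$ with probability $y_i$. Here $y_i=1$ for forced rows, and $y_i=(z_i-\bar K_{ii})/(1-\bar K_{ii})$ otherwise.
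3. Return $S=\bar J\cup B$. Then $\Pr[i\in S]=z_i$.

For $z_i>0$, define the *profit* of row $i$ by

$$N_i=w_i\Big[A_i\Big(1+\log\frac{z_i}{w_i}\Big)+\beta\|v_i\|^2+v_i^\top E_i(T)v_i\Big],\tag{4}$$

where $E_i(t)=tG(\kappa(t))$ for fractional rows and $E_i(t)=\max\{tG(\kappa(t)),-\frac14\}$ for forced rows.

**Proposition 2.2.** Every admissible triple satisfies $\mathbb Ef(S)\ge\operatorname{Tr}L+\sum_{i:z_i>0}N_i$.

**Choice of the Triple:** We do not round an optimal solution of the relaxation. Instead, a fixed-point argument chooses the dual bound and the rounding together, so that they can be compared row by row. Only the existence of the triple is needed.

**Proposition 2.3.** Suppose that $C$ has more than $k'$ non-zero rows. After $C$ is multiplied by a suitable positive number, there is an admissible triple such that

- $\sum_iz_i=k'$;
- $\omega_i\le\tau$ whenever $z_i<1$;
- $N_i\ge z_i+(\omega_i-\tau)_+$ whenever $z_i>0$.

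**Trimming:** The random set may have more than $k'$ rows. The next result bounds the cost of removing the excess.

**Proposition 2.4.** Let $(z,w,T)$ be admissible with $\sum_iz_i=k'$. Let $S_0$ be the set of forced rows, and suppose $k_1:=k'-|S_0|>0$. Then
$$\mathbb Ef(S)\le h_{k'}(C)+\frac{\sqrt r}{2k_1}\big(h_{k'}(C)-f(S_0)\big).$$

### 2.4. Hard Instances

It is hard to tell whether a list of unit vectors contains an orthonormal basis or is no better than a random list.

**Proposition 2.5.** For each $\varepsilon>0$ there is a randomized polynomial-time reduction from 3SAT to matrices $C\in\mathbb R^{d\times r}$ with unit rows and the following properties.

- If the formula is satisfiable, some $r$ rows are orthonormal.
- Otherwise, with probability at least $0.9$, every $S$ with $|S|\le4r$ satisfies $f(S)\le(\psi(|S|/r)+\varepsilon)r$.

Real entries are understood to be generated to polynomially many bits.

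## 3. Numerical Constants

The proofs use three numerical facts:

$$1.2685<\tau<1.2687,\qquad0.2985<\mu<0.2990,\qquad H(2/3)>0.9075.\tag{5}$$

They follow by summing (1). Since $na_n\le\frac18$, sixty terms give $H$ and $H'$ to within $10^{-6}$ on $[0,0.79]$. The values are $\tau\approx1.26857$, $\mu\approx0.2987$ and $H(2/3)\approx0.90760$. From (5) we get

$$0.976<t_*<1,\qquad\beta>0.29,\qquad t\le1.23\,\kappa(t)\quad(t\ge0).\tag{6}$$

## 4. Conclusion

A small semidefinite relaxation of row-sparse PCA costs asymptotically less than $27\%$ in sparsity and nothing in scale. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no tractable relaxation has a better worst-case constant. Two refinements are not settled here. For a fixed ratio $k/r>1$, our bounds $\tau k$ and $k+(\tau-1)r$ do not meet. For the scale factor at unchanged sparsity, we prove only the bounds $3\pi/8$ and $\tau+o(1)$.

## Appendix

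### A. Preliminaries

For $s>0$, let $q=q_\kappa(s)$ be the root in $(0,\min\{1,\kappa\})$ of $q=s(1-q)(\kappa-q)$. Let $\mathcal V_\kappa(s)=\int\log(1+sx)\,d\mathrm{MP}_\kappa(x)$. The classical formulas (Tulino & Verdú, 2004) are $s\mathcal V_\kappa'(s)=q$ and

$$\mathcal V_\kappa(s)=-\log(1-q)-\kappa\log(1-q/\kappa)-q=q\log(s\kappa)+\operatorname{ent}(q)+\kappa\,\eta(q/\kappa).\tag{7}$$

Here $\operatorname{ent}$ is the binary entropy and $\eta(x)=-(1-x)\log(1-x)-x$. The function $\eta$ is concave and satisfies $\eta(x)\le-x^2/2$.

Write $\mathcal I[g]=\frac1{2\pi}\int_0^\infty g(s)s^{-3/2}ds$ and $F_s(n)=\log\det(I+s\sum_in_ic_ic_i^\top)$. We have $\mathcal I[\log(1+sx)]=\sqrt x$. This identity and an integration by parts give, for $b>0$,

$$\mathcal I[F_s(\mathbf 1_S)]=f(S),\qquad\mathcal I[\mathcal V_\kappa(sb^2)]=b\psi(\kappa),\qquad\mathcal I[q_\kappa(sb^2)]=\tfrac12b\psi(\kappa).\tag{8}$$

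We also use three standard facts about $J\sim\mathrm{DPP}(K)$ (Hough et al., 2006).

- Its generating function is $\mathbb E\prod_{i\in J}\xi_i=\det(I+\operatorname{Diag}(\xi-\mathbf 1)K)$.
- Its indicators have non-positive pairwise covariances.
- Suppose $K=O\operatorname{Diag}(\lambda)O^\top$ with orthonormal columns in $O$. Then $J$ can be drawn in two steps. Put each column $j$ in a set $Q$ independently with probability $\lambda_j$. Then choose $J$ of size $|Q|$ with probability $\det(O_{J,Q})^2$.

**Lemma A.1.** Let $F(n)=\log\det(M_0+s\sum_in_ic_ic_i^\top)$ on $\mathbb Z_+^d$, with $M_0\succ0$. Let $\nabla_i$ denote the forward difference in coordinate $i$.

1. The matrix $[-\nabla_i\nabla_lF(n)]_{i,l}$ is positive semidefinite and entrywise non-negative.
2. Let $0\preceq K_0\preceq K_1\preceq I$, $J_0\sim\mathrm{DPP}(K_0)$ and $J_1\sim\mathrm{DPP}(K_1)$. Let $P$ be independent of $J_0$, with independent Poisson coordinates of means $(K_1-K_0)_{ii}$. Then $\mathbb EF(\mathbf 1_{J_1})\ge\mathbb EF(\mathbf 1_{J_0}+P)$.

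*Proof.* (1) Let $g_{il}=s\,c_i^\top(M_0+s\sum_jn_jc_jc_j^\top)^{-1}c_l$ and $\gamma_{il}=g_{il}/\sqrt{(1+g_{ii})(1+g_{ll})}$. The matrix $\gamma$ is positive semidefinite and $|\gamma_{il}|<1$. The matrix determinant lemma gives, also for $i=l$,
$$-\nabla_i\nabla_lF=-\log(1-\gamma_{il}^2)=\sum_{j\ge1}\gamma_{il}^{2j}/j.$$
The Schur product theorem finishes part 1.

(2) By continuity assume $0\prec K_0$ and $K_1\prec I$. Put $\Delta=K_1-K_0$ and $K=K_0+\vartheta\Delta$. Let $n^\vartheta$ be the indicator of $\mathrm{DPP}(K)$ plus independent Poisson variables of means $(1-\vartheta)\Delta_{ii}$. With $D=\operatorname{Diag}(\xi-\mathbf 1)$, its generating function is
$$\mathcal G=\det(I+DK)\,e^{(1-\vartheta)\operatorname{Tr}(D\Delta)}.$$
Since $(I+DK)^{-1}D-D=-D(K^{-1}+D)^{-1}D$, we obtain
$$\partial_\vartheta\mathcal G=-\sum_{i,l}\Delta_{il}(\xi_i-1)(\xi_l-1)\,\det K\cdot\operatorname{adj}(K^{-1}+D)_{il}\;e^{(1-\vartheta)\operatorname{Tr}(D\Delta)}.$$

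Write $K^{-1}+D=M+\operatorname{Diag}(\xi)$ with $M=K^{-1}-I\succ0$. The adjugate is multi-affine in $\xi$. Its coefficient of $\prod_{i\in S}\xi_i$ is $\operatorname{adj}(M_{S^c,S^c})$ padded with zeros, which is positive semidefinite. The exponential has non-negative coefficients. Hence there are matrices $Y^n\succeq0$ with
$$\partial_\vartheta\mathcal G=-\sum_n\xi^n\sum_{i,l}\Delta_{il}Y^n_{il}(\xi_i-1)(\xi_l-1).$$
Comparing coefficients gives
$$\partial_\vartheta\,\mathbb EF(n^\vartheta)=\sum_n\sum_{i,l}\Delta_{il}\,Y^n_{il}\,\big(-\nabla_i\nabla_lF(n)\big).$$
Poisson tails and the logarithmic growth of $F$ justify the termwise operations. Each inner sum adds up the entries of a Schur product of three positive semidefinite matrices, so it is non-negative. ∎

By part 1 and (8), $f$ is submodular.

### B. Proof of Proposition 2.1

Let $V\in\mathcal P_k$. Write its rows as $\zeta_iu_i^\top$, where $\|u_i\|\le1$ and $\sum_i\zeta_iu_iu_i^\top\preceq I$. Then
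$$\langle c_i,u_i\rangle=2v_i^\top Lu_i+2\beta\langle v_i,u_i\rangle\le u_i^\top Lu_i+\omega_i.$$
Therefore $\langle C,V\rangle\le\operatorname{Tr}L+\sum_i\zeta_i\omega_i\le\mathrm{ub}$. ∎

### C. Proof of Proposition 2.2

Delete the rows with $z_i=0$, and rotate so that $\sum_iw_ic_ic_i^\top=\operatorname{Diag}(\sigma_j^2)$. Then $T=\operatorname{Diag}(t_j)$. Put
$$\kappa_j=\kappa(t_j),\qquad b_j=\frac{2t_j}{\psi(\kappa_j)},\qquad o_j=\sum_iw_iv_{ij}^2=\frac{\sigma_j^2}{4t_j^2}\le1.$$
Columns with $\sigma_j=0$ vanish and are deleted. The matrix $O_{ij}=\sqrt{w_i}\,c_{ij}/\sigma_j$ has orthonormal columns.

Fix $s>0$. Let $q_j=q_{\kappa_j}(sb_j^2)$ and $K=O\operatorname{Diag}(o_jq_j)O^\top$, so that $K\preceq\bar K$. Draw $(Q,J)$ for $K$ as in Appendix A, and put $x_i=K_{ii}=w_i\sum_jv_{ij}^2q_j$.

**Step 1: weaken the kernel.** Condition on $B$ and apply Lemma A.1(2) to the other rows. This gives $\mathbb EF_s(\mathbf 1_S)\ge\mathbb EF_s(n')$. Here $n_i'=1$ for $i\in B$, and otherwise $n'_i=\mathbf 1_{i\in J}+P_i$ with $P_i$ Poisson of mean $p_i=\bar K_{ii}-x_i$. Given $(Q,J)$, the coordinates of $n'$ are independent.

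**Step 2: adjust the fractional rows.** Fix a fractional row and drop its index. Let $\pi_1$ and $\pi_0'$ be the laws of $n'$ when the row is in $J$ and when it is not. The mean of $\pi_0'$ is
$$m=y+(1-y)p=z-(1-y)x.$$
We have $0<z-x\le m\le z<1$ and $p\le m$.

Define a law $\pi_0$ by $\pi_0(n)=m\pi_1(n)/n$ for $n\ge1$, with the remaining mass at $0$. For concave $\varphi$, the function $g(n)=(\varphi(n)-\varphi(0))/n$ is non-increasing. Using $\mathbb E[Pg(P)]=p\,\mathbb Eg(1+P)$, we find
$$\mathbb E_{\pi_0'}\varphi-\mathbb E_{\pi_0}\varphi=(1-y)(m-p)\big(g(1)-\mathbb Eg(1+P)\big)\ge0.$$
The function $F_s$ is concave in each coordinate, so we may replace $\pi_0'$ by $\pi_0$ one row at a time. The resulting vector $n$ satisfies $\mathbb EF_s(n')\ge\mathbb EF_s(n)$ and $\mathbb En_i=z_i$.

For $\xi\ge1$,
$$\frac d{d\xi}\sum_n\pi_0(n)\xi^n=m\big(y+(1-y)e^{p(\xi-1)}\big)\le me^{m(\xi-1)}.$$
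Integrating from $1$ to $z/m$ shows that $\tilde\pi(n)=\pi_0(n)(z/m)^ne^{m-z}$ has total mass at most one.

**Step 3: an entropy bound.** Let $\tilde\Pi$ be the product of the measures $\tilde\pi$ on fractional rows and point masses at $1$ on forced rows. By Cauchy–Binet,
$$e^{F_s(n)}=\sum_{|Q|=|J|}W(Q,J,n),\qquad W=\det(O_{J,Q})^2\prod_{j\in Q}s\sigma_j^2\prod_{i\in J}\frac{n_i}{w_i}.$$
So $We^{-F_s}\tilde\Pi$ has total mass at most one. If $\mathbb P$ is the law of $(Q,J,n)$, Jensen's inequality gives $\mathbb EF_s(n)\ge\mathbb E\log(W\tilde\Pi/\mathbb P)$. The determinants cancel in this ratio, and $n\pi_0(n)/\pi_1(n)=m$. Hence
$$\mathbb EF_s(n)\ge\sum_j\big[o_jq_j\log(s\sigma_j^2)+\operatorname{ent}(o_jq_j)\big]+\sum_ix_i\log\frac{z_i}{w_i}+\sum_{i\text{ frac.}}\Big[(z_i-x_i)\log\frac{z_i}{m_i}+m_i-z_i\Big].$$

By concavity of $-(1-x)\log(1-x)$, the first bracket is at least $o_j[q_j\log(4st_j^2)+\operatorname{ent}(q_j)]$.

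The last bracket is smallest at $m_i=z_i-x_i$, where it equals $z_i\eta(x_i/z_i)$. By (2), the weights $w_iv_{ij}^2\kappa_j/z_i$ sum to one over $j$. Concavity of $\eta$ therefore gives
$$z_i\eta(x_i/z_i)\ge w_i\sum_jv_{ij}^2\,\kappa_j\eta(q_j/\kappa_j).$$

Now use $4t_j^2=b_j^2\kappa_je^{G(\kappa_j)}$ and (7):
$$\mathbb EF_s(\mathbf 1_S)\ge\sum_{i,j}w_iv_{ij}^2\Big[\mathcal V_{\kappa_j}(sb_j^2)+q_j\Big(G(\kappa_j)+\log\frac{z_i}{w_i}\Big)-\mathbf 1_{z_i=1}\,\kappa_j\eta(q_j/\kappa_j)\Big].$$

**Step 4: integrate.** The law of $S$ does not depend on $s$. Applying $\mathcal I$ and (8) gives

$$\mathbb Ef(S)\ge\sum_{i,j}w_iv_{ij}^2\Big[t_j\Big(2+\log\frac{z_i}{w_i}\Big)+t_jG(\kappa_j)+\mathbf 1_{z_i=1}R_j\Big],\tag{9}$$

where $R_j=\mathcal I[q_j^2]/(2\kappa_j)\ge0$. In view of (3) and (4), it remains to prove $t_jG(\kappa_j)+R_j\ge-\frac14$.

Suppose $t_j\le t_*$. Lemma D.1 below and $(1-\alpha)\mu<\log\tau$ give $t_jG(\kappa_j)\ge-t_*\log\tau>-\frac14$.

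Suppose $t_j>t_*$, so that $\kappa_j>1$. Changing variables from $s$ to $q$ gives
$$\mathcal I[q_j^l]=\frac{b_j}\pi\int_0^1l\,q^{l-1}\sqrt{(1-q)(\kappa_j-q)/q}\;dq\qquad(l=1,2).$$
The square root is an increasing function times $q^{-1/2}(1-q)$, and the $\mathrm{Beta}(\frac12,2)$ law has mean $\frac15$. Thus $\mathcal I[q_j^2]\ge\frac25\mathcal I[q_j]=\frac25t_j$. Concavity of $\log H$ gives $G(\kappa_j)\ge2\log H(1)/\kappa_j\ge-0.328/\kappa_j$. By (6),
$$t_jG(\kappa_j)+R_j\ge-0.128\,t_j/\kappa_j>-\tfrac14.\qquad∎$$

### D. Two Scalar Inequalities

**Lemma D.1.** For $t\ge\beta$, we have $\;tG(\kappa(t))\ge-t\log\tau+(1-\alpha)\mu(t-t_*)$.

*Proof.* Put $\kappa_0=\alpha\tau$, $\phi=(1-\alpha)^2\mu\tau$ and $\Gamma(\kappa)=G(\kappa)+\phi/(\kappa-\kappa_0)$. After division by $t$, the claim reads $\Gamma(\kappa(t))\ge\Gamma(\tau)$. By (5),
$$0.4693<\kappa_0<0.4695,\qquad\phi>0.1502,\qquad\kappa(\beta)>\tfrac23.$$

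*Case $\kappa\ge1$.* With $u=1/\kappa$, the derivative $\Gamma'(\kappa)$ has the sign of
$$\Psi(u)=-2(1-\kappa_0u)^2H'(u)-\phi H(u).$$
Write $-H'(u)=\sum_{n\ge0}d_nu^n$. The ratios $d_n/d_{n-1}=(1-\frac1{4n^2})\frac n{n+2}$ increase with $n$, so $d_nd_{n-2}\ge d_{n-1}^2$. For $n\ge2$, the coefficient of $u^n$ in $\Psi$ is therefore
$$2(d_n-2\kappa_0d_{n-1}+\kappa_0^2d_{n-2})+\phi a_n>0.$$
Thus $\Psi$ is convex on $[0,1]$. The definition of $\mu$ gives $\Psi(1/\tau)=0$, and $\Psi(1)=H(1)\big[\frac12(1-\kappa_0)^2-\phi\big]<0$. Hence $\Psi\le0$ on $[1/\tau,1]$ and $\Psi\ge0$ on $[0,1/\tau]$. So $\tau$ minimizes $\Gamma$ on $[1,\infty)$.

*Case $\kappa=1-x$ with $0\le x\le\frac13$.* By (5),
$$\Gamma(1)-\Gamma(\tau)=2\log\frac8{3\pi}+\log\tau+(1-\alpha)\mu\,\frac{\tau-1}{1-\kappa_0}>0.005.$$
Concavity of $\log H$ and $H(2/3)>0.9075$ give $2\log H(1-x)\ge2\log H(1)+0.4x$. Moreover,
$$\log(1-x)\ge-x-\frac{x^2}{2(1-x)},\qquad\frac\phi{1-\kappa_0-x}-\frac\phi{1-\kappa_0}\ge0.53x+\frac{x^2}{1-x}.$$
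The last bound uses $\phi/(1-\kappa_0)^2>0.53$ and $\phi/(1-\kappa_0)^3>1$. Since $G(\kappa)=\log\kappa+2\log H(\kappa)$ here, adding these estimates gives
$$\Gamma(1-x)-\Gamma(\tau)\ge0.005-0.07x+0.5x^2>0.\qquad∎$$

**Lemma D.2.** For $x\le1$, let $\sigma=\alpha(1-x)^2+(1-\alpha)(1+\mu x^2)$. Then $\sigma>\frac34$ and
$$(1+\mu x^2)(1+\log\sigma)\ge\sigma.$$

*Proof.* Put $g=\alpha+(1-\alpha)\mu$, so that $0.558<g<0.559$. Then $\delta:=\sigma-1=gx^2-2\alpha x\ge-\alpha^2/g>-\frac14$.

If $x\le0$, then $\delta\ge0$ and $\log(1+\delta)\ge\frac{2\delta}{2+\delta}$. If $0\le x\le1$, then $\delta\le0$ and $\log(1+\delta)\ge\delta-\frac{\delta^2}{2(1+\delta)}$. These bounds give
$$\frac\sigma{1+\log\sigma}\le1+\frac{\delta^2}{2+l\delta},$$
with $l=3$ in the first case and $l=4$ in the second. It suffices to show $\delta^2\le\mu x^2(2+l\delta)$, which follows from
$$(2\mu-4\alpha^2)+(4\alpha g-2l\alpha\mu)x+g(l\mu-g)x^2\ge0.$$
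By (5), for both values of $l$ the left side is at least $0.049-0.164|x|+0.188x^2$. This quadratic in $|x|$ has negative discriminant. ∎

### E. Proof of Proposition 2.3

**The fixed point.** For $(p,w,\lambda)\in[0,2]^d\times[0,2]^d\times[0,\lambda_0]$, form $T$ from $w$ and $\lambda C$ by the first equation of (2). Form $v_i,A_i,\omega_i$ from $T$ and $\lambda C$. Put
$$z_i=\min\{p_i,1\},\qquad\hat w_i=1/\max\{\tfrac12,\,v_i^\top\kappa(T)v_i\}.$$
Consider the continuous map
$$p_i\mapsto p_i+\omega_i-\tau,\qquad w_i\mapsto\begin{cases}p_i\hat w_i,&p_i\le1,\\(2-p_i)\hat w_i+p_i-1,&p_i\ge1,\end{cases}\qquad\lambda\mapsto\lambda+k'-\sum_iz_i,$$
with each coordinate clipped to its interval. Brouwer's theorem gives a fixed point.

At a fixed point $\lambda\ne0$. Otherwise all $\omega_i=0$, so $z=0$ and the map increases $\lambda$.

Also $\lambda\ne\lambda_0$ when $\lambda_0$ is large. Indeed, $\|T\|_{\rm op}=O(\lambda)$ uniformly in $w$, so $A_i\to\infty$ for every non-zero row as $\lambda\to\infty$. The inequality $\omega_i\le\tau$ would bound both $\|v_i\|$ and $A_i$. So all non-zero rows have $p_i=2$, and the map decreases $\lambda$.

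Hence $\sum_iz_i=k'$. Replace $C$ by $\lambda C$. If $p_i=0$, then $z_i=w_i=0$ and $\omega_i\le\tau$. For the other rows, drop the index and put $\nu=\|v\|$. We have

$$\omega-\tau=A-t_*-\beta(1-\nu)^2.\tag{10}$$

**Rows with $0<p\le1$.** Here $\omega=\tau$. With $x=1-\nu$, equation (10) gives $A=t_*(1+\mu x^2)$. Thus $v^\top\kappa(T)v=\tau\sigma>\frac12$, with $\sigma$ as in Lemma D.2. So $z=w\tau\sigma$, which proves admissibility. Lemma D.1 gives
$$\beta\nu^2+v^\top E(T)v\ge\beta\nu^2-A\log\tau+(1-\alpha)\mu(A-t_*\nu^2)=-A\log\tau+\beta\sigma.$$
By Lemma D.2,
$$N\ge\frac z{\tau\sigma}\big[A(1+\log\sigma)+\beta\sigma\big]\ge\frac z\tau(t_*+\beta)=z.$$

**Rows with $p=2$.** Here $z=w=1$ and $\omega\ge\tau$, and (4) gives $N\ge A+(\beta-\frac14)\nu^2$. By (10) and (6),
$$N-1-(\omega-\tau)\ge0.04\nu^2+0.29(1-\nu)^2-0.024>0.$$

**Rows with $1<p<2$.** Here $z=1$, $\omega=\tau$, and $w$ lies between $\hat w$ and $1$. With $T$ and $v$ fixed, (4) is concave in $w$. The two preceding computations show that it is at least $1$ at both endpoints. Hence $N\ge1$. ∎

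### F. Proofs of Proposition 2.4, Theorem 1 and Corollary 2.1

*Proof of Proposition 2.4.* Let $M=h_{k'}(C)-f(S_0)\ge0$. For a set $X$ of fractional rows, let $g(X)=f(S_0\cup X)-f(S_0)$. This function is submodular and $g(\emptyset)=0$. If $|X|>k_1$, a uniform $k_1$-subset of $X$ therefore has expected value at least $k_1g(X)/|X|$. So for every $X$,
$$g(X)\le M\max\{1,|X|/k_1\}.$$

Given $\bar J$, the fractional rows enter $S$ independently. Let $Z$ be their conditional expected number. Pipage rounding (Calinescu et al., 2011) turns independent sampling into a distribution on sets of size $\lfloor Z\rfloor$ or $\lceil Z\rceil$. It keeps the marginals and does not decrease the mean of a submodular function. The bound above is affine between consecutive integers, so
$$\mathbb E[f(S)\mid\bar J]\le f(S_0)+M\max\{1,Z/k_1\}.$$

Up to a constant, $Z$ is a sum of indicators of $\bar J$ with coefficients in $[0,1]$. Hence $\operatorname{Var}Z\le\operatorname{Tr}\bar K\le r$. Since $\mathbb EZ=k_1$, we get $\mathbb E(Z-k_1)_+\le\sqrt r/2$. ∎

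*Proof of Theorem 1.* For the first inclusion, take $\zeta$ to be the indicator of the support. For the second, suppose that $h_{k'}(C)<h_{\mathcal P_k}(C)$ for some $C$. Every $V\in\mathcal P_k$ has $\|V\|_{\rm op}\le1$, so $C$ has more than $k'$ non-zero rows. Rescale $C$ and take the triple of Proposition 2.3. Proposition 2.2 gives

$$\mathbb Ef(S)\ge\mathrm{ub}+k'-\tau k\ge\mathrm{ub}+1.2\sqrt r.\tag{11}$$

Proposition 2.1 gives $h_{k'}(C)<\mathrm{ub}$. If $k_1=0$, then $S=S_0$ has $k'$ rows, which contradicts (11).

Assume $k_1>0$. By (3), the matrix with rows $\sqrt{w_i}\,v_i^\top$ is a contraction. Using $2\sqrt w\ge w(2-\log w)$ and $E_i\le0$, we get
$$f(S_0)\ge\sum_{i\in S_0}2\sqrt{w_i}A_i\ge\sum_{i\in S_0}\big(N_i+w_iv_i^\top Lv_i\big).$$
For a fractional row, (2) and (6) give $w_iv_i^\top Lv_i\le1.23z_i$. Together with (3) and Proposition 2.3, this yields
$$\mathrm{ub}-f(S_0)\le1.23k_1+\tau k-|S_0|\le2.23k_1.$$
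Proposition 2.4 now gives $\mathbb Ef(S)<\mathrm{ub}+1.12\sqrt r$, contradicting (11). ∎

*Proof of Corollary 2.1.* Submodularity gives $h_{k'}\le\frac{k'}kh_k$. For $k=1$ we have $k'=3$. For $k\ge2$ we have $k'/k\le\tau+1.2/\sqrt k+1/k<3$. ∎

### G. Proof of Proposition 2.5

We use three published results.

- **Label Cover** (Arora et al., 1998; Raz, 1998; Feige, 1998). An instance is a biregular bipartite graph on $\mathcal U\cup\mathcal B$ with a map $\varphi_{ub}:\Sigma\to\Sigma'$ on each edge. A labeling satisfies $ub$ if $\varphi_{ub}$ sends the label of $u$ to that of $b$. For each $\delta>0$, with alphabets and degrees depending only on $\delta$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\delta$ of the edges can be satisfied.
- **Poisson approximation** (Barbour & Hall, 1984). A sum of independent Bernoulli variables with means $\beta_j$ is within total variation distance $\max_j\beta_j$ of the Poisson law with the same mean.
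- **Concentration** (Meckes, 2019, Theorem 5.17). Consider a function of independent Haar matrices in $SO(m)$ that is $\Lambda$-Lipschitz in the joint Frobenius norm. It exceeds its mean by $t$ with probability at most $\exp(-(m-2)t^2/(24\Lambda^2))$.

**Construction.** Let $\Omega$ consist of the pairs $(b,x)$, where $b\in\mathcal B$ and $x$ maps $\Sigma'$ to the neighbors of $b$. For $u\in\mathcal U$ and $\ell\in\Sigma$, put
$$\Omega_{u\ell}=\{(b,x):b\sim u,\ x(\varphi_{ub}(\ell))=u\}.$$
Each of these sets has $|\Omega|/|\mathcal U|$ elements. Give every point of $\Omega$ its own $n$ coordinates, and put $r=n|\Omega|$ and $m=r/|\mathcal U|$. For each $(u,\ell)$, use an independent Haar matrix in $SO(m)$ to form an orthonormal basis of the coordinates belonging to $\Omega_{u\ell}$. All these vectors are the rows of $C$.

**Completeness.** Take a satisfying labeling $\ell(u),j(b)$. The point $(b,x)$ lies in $\Omega_{u,\ell(u)}$ exactly when $u=x(j(b))$. So these sets partition $\Omega$, and their bases form an orthonormal basis of $\mathbb R^r$.

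**Soundness.** Fix $S$ with $\kappa=|S|/r\in(0,4]$. Let $\theta_{u\ell}$ be the fraction of basis $(u,\ell)$ contained in $S$, so that $\mathbb E_u\sum_\ell\theta_{u\ell}=\kappa$. Fix $s>0$ and put
$$q=q_\kappa(s),\qquad p=\frac q\kappa,\qquad\gamma=\frac{s(1-p)}p=\frac1{1-q},\qquad y_{u\ell}=\frac{(1-p)\theta_{u\ell}}{1-p\theta_{u\ell}}.$$

Sample each vector of basis $(u,\ell)$ independently with probability $y_{u\ell}$, and call the sample $S'$. The determinant is affine in each rank-one term. So for every choice of the bases,
$$\mathbb E_{S'}\,e^{F_s(\mathbf 1_{S'})}=\prod_{(b,x)\in\Omega}\big(1+sY(b,x)\big)^n,\qquad Y(b,x)=\sum_{(u,\ell):\,(b,x)\in\Omega_{u\ell}}y_{u\ell}.$$

The sample takes the same number of vectors as $S$ from every basis with probability at least $\prod_{u,\ell}e^{-m\,\mathrm{KL}(\theta_{u\ell}\|y_{u\ell})}/(m+1)$. Here the binary relative entropy is
$$\mathrm{KL}(\theta\|y)=-\theta\log(1-p)+\log(1-p\theta).$$
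All samples with these counts have the same expected determinant over the Haar matrices. Put $D(b,x)=\prod_{(u,\ell):\,(b,x)\in\Omega_{u\ell}}(1-p\theta_{u\ell})$. Biregularity gives $\mathbb E_{b,x}\log D=\mathbb E_u\sum_\ell\log(1-p\theta_{u\ell})$. Two applications of Jensen's inequality now yield

$$\frac1r\,\mathbb EF_s(\mathbf 1_S)\le-\kappa\log(1-p)+\mathbb E_b\log\mathbb E_x\big[D(1+sY)\big]+\frac{|\Sigma|\log(m+1)}m.\tag{12}$$

Fix $b$ and draw $x$ uniformly. Mark each pair $(u,\ell)$ that covers $(b,x)$ independently with probability $p\theta_{u\ell}$. Given $x$, the number $D$ is the probability of no mark, and $sDY$ is $\gamma$ times the probability of exactly one mark.

Let $Z$ count the labels $j\in\Sigma'$ to which some marked pair projects. The values $x(j)$ are independent, so $Z$ is a sum of independent Bernoulli variables. Their means satisfy
$$\beta_{bj}\le\mathbb E_{u\sim b}\min\Big\{1,\sum_{\ell:\varphi_{ub}(\ell)=j}\theta_{u\ell}\Big\}.$$
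Poisson approximation and $\max_{\lambda\ge0}e^{-\lambda}(1+\gamma\lambda)=\gamma e^{-q}$ give

$$\mathbb E_x[D(1+sY)]\le\Pr[Z=0]+\gamma\Pr[Z=1]\le\gamma e^{-q}\big(1+e\max_j\beta_{bj}\big).\tag{13}$$

To bound the error term, we build a labeling. Put $M=2/\sqrt\delta$. At most a fraction $4/M$ of the vertices $u$ have $\sum_\ell\theta_{u\ell}>M$. Let every other $u$ choose each label $\ell$ with probability at least $\theta_{u\ell}/M$. Let $b$ choose a label maximizing $\beta_{bj}$. This satisfies at most a fraction $\delta$ of the edges, so
$$\mathbb E_b\max_j\beta_{bj}\le M\delta+4/M=4\sqrt\delta.$$

Combining this with (7), (12) and (13) gives
$$\frac1r\,\mathbb EF_s(\mathbf 1_S)\le\mathcal V_\kappa(s)+\varepsilon_0,\qquad\varepsilon_0=11\sqrt\delta+\frac{|\Sigma|\log(m+1)}m.$$
The left side is also at most $4s$. Applying $\mathcal I$, we obtain
$$\frac1r\,\mathbb Ef(S)\le\psi(\kappa)+\mathcal I[\min\{4s,\varepsilon_0\}]=\psi(\kappa)+\frac4\pi\sqrt{\varepsilon_0}.$$

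Choose $\delta$ small and then $n$ large, so that the last term is at most $\varepsilon/2$. The function $f(S)$ is $\sqrt r$-Lipschitz in the Haar matrices. It therefore exceeds its mean by $\varepsilon r/2$ with probability at most $\exp(-(m-2)\varepsilon^2r/96)$. There are only $2^{|\Sigma|r}$ sets $S$. A union bound completes the proof once $n$ is a large enough constant. ∎

### H. Proof of Theorem 2

Take $C^0$ from Proposition 2.5 with accuracy $\varepsilon'$, and let it have $r_0$ columns. We may assume that $r_0$ is large. Rounding entries to polynomially many bits changes the values below by less than $1$.

For part 2, $h_{r_0}(C^0)$ equals $r_0$ in the satisfiable case and is at most $(\frac8{3\pi}+\varepsilon')r_0$ otherwise. For small $\varepsilon'$, the supposed relaxation would distinguish the two cases.

For part 1, put $r=r_0+1$, $k=k(r)$, $b_*=2t_*<2$ and $b_1=2\sqrt{k-r_0}$. Let $C$ be block diagonal, with blocks $b_*C^0$ and the column $b_1\mathbf 1_k$. In the satisfiable case,
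$$h_k(C)\ge b_*r_0+2(k-r_0).$$

In the unsatisfiable case, we bound $f(S)-|S|$ on each block.

- The second block contributes at most $b_1^2/4=k-r_0$.
- Concavity of $\psi$ and $b_*\psi'(\tau)=1$ give $b_*\psi(\kappa)-\kappa\le b_*-\tau$. So a set of at most $4r_0$ rows from the first block contributes at most $(b_*-\tau+2\varepsilon')r_0$, which is positive.
- A set of $j>4r_0$ rows from the first block contributes at most $2\sqrt{r_0j}-j<0$.

Therefore $h_{k'}(C)\le k'+k-r_0+(b_*-\tau+2\varepsilon')r_0$. The two cases are separated by at least
$$k-k'+(\tau-1-2\varepsilon')r_0\ge(\varepsilon-2\varepsilon')r-1.$$
With $\varepsilon'=\varepsilon/4$, a tractable $(k,k')$-relaxation would place 3SAT in BPP. ∎
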